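# A Staggered Noise Schedule for Generating from Diffusive Classification Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent energy-based models can be trained by asking them to recognize the noise level of a corrupted sample. This loss needs neither input gradients nor model samples, but it is normally paired with denoising score matching. We show that whether it suffices by itself depends on the noise schedule. Suppose the noise variance is raised one coordinate at a time, in small round-robin increments. Then, for every data distribution and every measurable model, an inverse-polynomial excess classification risk yields a polynomial-time sampler and a normalized density estimator. No assumption is made on modes, smoothness or isoperimetry, and the schedule can be inverse-polynomially close to the usual one. Some staggering is necessary. If $B$ coordinates always share their noise level, one fixed model has excess risk $e^{-\Omega(B^{3/4})}$ under every mixture of $e^{\Omega(B^{3/4})}$ essentially disjoint modes, whatever the mixture weights.

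## 1 Introduction

The theory of diffusion models rests on a reduction: a score that is accurate on average can be turned into a sampler, for essentially any data distribution (Chen et al., 2023; Benton et al., 2024). Classification is an older route to generative modeling (Gutmann & Hyvärinen, 2010). Its multi-level versions train a model to tell noise levels apart, and read densities off the logits (Rhodes et al., 2020; Srivastava et al., 2023; Yadin et al., 2024).

OuYang, Grenioux and Hernández-Lobato (2026) develop this idea for energy-based diffusion models under the name *Diffusive Classification* (DiffCLF). They observe that their loss is unchanged when all the model densities are multiplied by one function $c(y)$, and they add denoising score matching (DSM) to remove this freedom. The extra term matters in practice. On CIFAR-10, Yadin et al. (2024) report an FID of 329 with classification alone, against 7.56 once a denoising loss is added.

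This leaves open whether noise-level classification can support a reduction like the one for scores. We prove that it can, after a small change of schedule, and that a change of this kind is required.

**Our contributions.**

- We introduce a **staggered schedule**, on which a small DiffCLF excess risk suffices for polynomial-time sampling and normalized density estimation, for arbitrary data (Theorem 3.1). The algorithms use only values of the energy.
- We prove a stable, local Liouville inequality in dimension one (Lemma A.1). It lets one linear program convert classifier outputs into a reverse diffusion step.
- We show that classification is **mode blind at all noise levels at once**, up to an error $e^{-\Omega(B^{3/4})}$, when $B$ coordinates are noised together (Theorem 3.2). A guarantee polynomial in the dimension $d$ therefore requires $B=O(\log^{4/3}d)$.

## 2 Preliminary

### 2.1 General framework

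Let $X\sim\mu$ on $\mathbb R^d$, and let $Z$ be an independent standard Gaussian vector. A *level* $\ell$ specifies $\alpha_{\ell,i}\ge0$ and $\sigma_{\ell,i}>0$ for each coordinate $i$. We write $p_\ell$ for the density of
$$Y_\ell=(\alpha_{\ell,i}X_i+\sigma_{\ell,i}Z_i)_{i\le d}.$$
A level is *isotropic* if its coefficients do not depend on $i$. The variance-preserving, variance-exploding and linear schedules use only isotropic levels.

A *model* is any family of positive measurable functions $\hat p_\ell$, not necessarily integrable. For levels $\ell_{1:N}$, the DiffCLF loss is
$$\mathcal L_{\rm clf}(\hat p;\ell_{1:N})=-\frac1N\sum_{j=1}^N\mathbb E\log\frac{\hat p_{\ell_j}(Y_{\ell_j})}{\sum_{j'}\hat p_{\ell_{j'}}(Y_{\ell_j})}.$$
The *excess risk* is the average of $\mathcal L_{\rm clf}(\hat p;\ell_{1:N})-\mathcal L_{\rm clf}(p;\ell_{1:N})$ over the choice of levels. It equals the expected Kullback–Leibler divergence between the true and the modeled class posteriors.

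We write $\varphi_s$ for the centered Gaussian density with covariance $sI$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.2 On the limitation of telescoping

The standard way to decode a classifier is the identity
$$p_0(y)=p_n(y)\prod_{k=1}^n\frac{p_{k-1}(y)}{p_k(y)}.$$
Every ratio is evaluated at the same $y$. In high dimension, a point typical for $p_0$ is very atypical for most other levels, so the loss hardly constrains most factors (Srivastava et al., 2023).

A decoder should instead move $y$ as the noise changes. This requires comparing densities at different points, which is the information that a factor $c(y)$ hides. What remains is the heat equation. If $p_t$ and $c\,p_t$ both solve it, then
$$\nabla\cdot(p_t^2\,\nabla c)=0.\tag{1}$$
Both of our theorems concern approximate solutions of (1). On a line they are rigid. In high dimension they can hide many bits.

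## 3 Generating via classification

### 3.1 The staggered schedule

Fix $\sigma_{\min}>0$, a step $h\in(0,1/8]$, and a multiple $n$ of $d$ with $n\ge1/h$. Set all $\alpha_{\ell,i}=1$. Level $0$ has noise variance $\sigma_{\min}^2$ in every coordinate. Level $k$ is obtained from level $k-1$ by multiplying the noise variance of coordinate $i(k)=1+((k-1)\bmod d)$ by $1+h$. The last level is isotropic, with variance $\sigma_{\max}^2=(1+h)^{n/d}\sigma_{\min}^2$. Put
$$\beta=\mathrm{TV}(p_n,\varphi_{\sigma_{\max}^2})\le \mathbb E|X|/\sigma_{\max}.$$

**Theorem 3.1 (Classification suffices).** *There is a universal constant $C_0$ with the following property. Let $\mu$ be any probability measure, $\zeta\in(0,1)$ and $2\le N\le n$. Draw the $N$ levels independently and uniformly from $\{0,\dots,n\}$. Suppose that a model has excess risk*
$$\varepsilon\le\big(\zeta/(C_0n)\big)^{120}.$$
*Then two randomized algorithms, each using $\mathrm{poly}(n,1/\zeta)$ model evaluations and arithmetic operations, achieve the following.*

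1. *The first outputs a sample whose law is within $\zeta+\beta$ of $p_0=\mu*\varphi_{\sigma_{\min}^2}$ in total variation.*
2. *Given $y$, the second outputs $\hat\pi(y)\ge0$ such that*
$$\int\mathbb E\,|\hat\pi(y)-p_0(y)|\,dy\le2(\zeta+\beta).$$
*Moreover, $\mathbb E\hat\pi$ is the density of the first algorithm's output. In particular, it integrates to one.*

The scale of the data and the early-stopping level enter only logarithmically, through $n=O(dh^{-1}\log(\sigma_{\max}/\sigma_{\min}))$. By Pinsker's inequality, every level is within $h\sqrt d$ in total variation of an isotropic one. The guarantee thus remains polynomial when the schedule is within any fixed inverse polynomial of the ordinary diffusion path.

### 3.2 The reverse step

Suppose the current point $y$ is at level $k$. Parameterize the line through $y$ in direction $i(k)$ so that $y$ is the origin and the level-$(k-1)$ noise has unit variance. On this line, let
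$$\eta=\frac{\hat p_{k-1}}{\hat p_{k-1}+\hat p_k}.$$
For a finite measure $\nu$ on $\mathbb R$, write $q=\nu*\varphi_1$ and $Q=q*\varphi_h$. The *residual*
$$\mathrm{res}(q)=\int_{-L}^{L}\big|(1-\eta)q-\eta Q\big|$$
measures how badly the pair $(q,Q)$ disagrees with the classifier. The parameters are
$$L=(C_0n/\zeta)^{14},\qquad\theta=hL^{-3},\qquad a=L^{-15/14}.$$

**Algorithm 1 (one reverse step).**

1. Evaluate $\eta$ at $\lceil(L/\theta)^4\rceil$ independent uniform points of $[-L,L]$. Let $\widehat{\rm res}$ be the resulting Monte Carlo estimate of $\mathrm{res}$.
2. By linear programming, find a nonnegative measure $\nu$ on $\theta\mathbb Z\cap[-2L,2L]$ such that
$$\nu(\mathbb R)\le1,\qquad Q(0)\ge a,\qquad\widehat{\rm res}(q)\le5\theta.$$
3. Move along the line to a point drawn from the Gaussian mixture
$$K_q(x)=\varphi_h(x)q(x)/Q(0).$$
If the program is infeasible, draw from $\varphi_h$.

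The sampler starts from $\varphi_{\sigma_{\max}^2}$ and applies Algorithm 1 for $k=n,\dots,1$. The linear program need not identify the conditional law on the line, since distant modes may receive the wrong weights. The proof shows that all feasible solutions nevertheless give nearly the same step.

**Computational cost.** We count model evaluations, elementary real operations, and uniform or Gaussian draws at unit cost. The proof leaves slack in the last two constraints, so their coefficients can be rounded to $O(\log L)$ bits, with only a change of constants. A fixed polynomial-time linear programming solver can then be used.

### 3.3 Why stagger?

**Theorem 3.2 (Shared noise levels are mode blind).** *There are universal constants $c,B_0>0$ with the following property. Fix a block of $B\ge B_0$ coordinates and set $K=cB^{3/4}$. There exist a reference law $\bar\mu$, and $J\ge e^K$ laws $\mu_1,\dots,\mu_J$ supported in the ball of radius $4B^{5/8}$, such that:*

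1. *There are disjoint sets $A_1,\dots,A_J$ with $\mathbb P_{X\sim\mu_j}(X+\sigma Z\in A_j)\ge1-e^{-K}$ for all $j$ and all $0\le\sigma\le1$.*
2. *Let $\bar p_\ell$ be the noised densities of $\bar\mu$. Under every mixture $\mu$ of the $\mu_j$, the model $\bar p$ has excess risk at most $e^{-K}$. This holds for every $N$ and every choice of levels whose coefficients are constant on the block.*

A decoder that sees only the model $\bar p$ gives some $A_j$ probability at most $1/J$. Its output is then at total variation distance at least $1-2e^{-K}$ from $\mu_j*\varphi_1$, however much computation it uses.

For $B=d$, one construction covers all isotropic schedules. The model $\bar p$ is normalized, is an exact diffusion path, and is correct at pure noise, so enforcing these properties does not help. The theorem concerns the classification term alone. It is compatible with the uniqueness result of OuYang et al. (2026) for the joint objective.

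## 4 Connection to other works

### 4.1 Classification along a path

**Telescoping and time scores.** Rhodes et al. (2020) and Choi et al. (2022) split a density ratio into many easier ratios. Srivastava et al. (2023) and Yu et al. (2026) explain how distribution shift damages the telescoped product. Yu et al. (2025) bound its error by the time-score error at *clean* data, whereas training controls that error at noised data. They also report large empirical gains from regressing coordinatewise time scores, which is close in spirit to staggering. Yadin et al. (2024) derive the denoiser from the gradient of the *exact* classifier. Theorem 3.1 assumes only a small value of the training risk, and Theorem 3.2 applies to every decoder.

**Coordinatewise corruption.** If a coordinate is *replaced* by independent noise, a classifier reveals its conditional law by an explicit formula. Related constructions include the dimension-wise mixing of Rhodes et al. (2020) and the discrete Glauber model of Varma et al. (2024). With a small Gaussian increment, both classes depend on the unknown conditional law, and that formula is lost. Lemma A.1 takes its place.

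### 4.2 Connection to other techniques

Chewi et al. (2025) obtain density estimates from accurate scores. Part 2 of Theorem 3.1 is a counterpart for classifiers. It uses the familiar ratio of backward and forward path densities (Sohl-Dickstein et al., 2015).

The cutoff argument in Lemma A.1 adapts the Liouville theorem of Berestycki, Caffarelli and Nirenberg (1997) for equation (1). Theorem 3.2 combines the Harish-Chandra–Itzykson–Zuber integral with random binning in the style of Wyner (1975). Random codebooks also appear in the score-query lower bounds of Xun and Price (2026).

## 5 Conclusion

Noise-level classification is a sufficient training signal for sampling and density estimation when coordinates are noised one at a time. On isotropic schedules, it can miss the mode weights entirely.

The results are complexity-theoretic. The exponent in Theorem 3.1 is large and unoptimized, the density estimate needs many model evaluations, and we do not address how the loss is minimized. We also do not know whether the exponent $3/4$ in Theorem 3.2 is optimal.

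## References

- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Berestycki, Caffarelli, Nirenberg (1997). Further qualitative properties for elliptic equations in unbounded domains. *Ann. Scuola Norm. Sup. Pisa* 25.
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. ICLR.
- Chewi, Kalavasis, Mehrotra, Montasser (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Choi, Meng, Song, Ermon (2022). Density ratio estimation via infinitesimal classification. AISTATS.
- Gutmann, Hyvärinen (2010). Noise-contrastive estimation. AISTATS.
- Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79.
- Itzykson, Zuber (1980). The planar approximation II. *J. Math. Phys.* 21.
- OuYang, Grenioux, Hernández-Lobato (2026). A diffusive classification loss for learning energy-based generative models. arXiv:2601.21025.
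- Rhodes, Xu, Gutmann (2020). Telescoping density-ratio estimation. arXiv:2006.12204.
- Sohl-Dickstein, Weiss, Maheswaranathan, Ganguli (2015). Deep unsupervised learning using nonequilibrium thermodynamics. ICML.
- Srivastava, Han, Xu, Rhodes, Gutmann (2023). Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. arXiv:2305.00869.
- Varma, Nagaraj, Shanmugam (2024). Glauber generative model: discrete diffusion models via binary classification. Preprint.
- Wyner (1975). The wire-tap channel. *Bell Syst. Tech. J.* 54.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Yadin, Elata, Michaeli (2024). Classification diffusion models: revitalizing density ratio estimation. arXiv:2402.10095.
- Yu, Klami, Hyvärinen, Korba, Chehab (2025). Density ratio estimation with conditional probability paths. arXiv:2502.02300.
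- Yu, OuYang, Kaushik, Klami, Gutmann, Chehab (2026). Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850.

## Outline of Appendix

- Appendix A proves Theorem 3.1.
- Appendix B proves Theorem 3.2.

The two proofs are independent, and their auxiliary notation is local.

## A Proof of Theorem 3.1

### A.1 Lemmata

Let $\mathcal M$ be the set of functions $\nu*\varphi_1$ on $\mathbb R$, where $\nu\ge0$ has mass at most one. For $p,q\in\mathcal M$, write $P=p*\varphi_h$ and $Q=q*\varphi_h$. All four functions are bounded by $1/2$. Fix a measurable $\eta:\mathbb R\to[0,1]$ and put $e_p=(1-\eta)p-\eta P$. Throughout, $L\ge1/h$, and $L$ exceeds a large universal constant.

**Lemma A.1 (Local Liouville inequality).** *Let $p,q\in\mathcal M$ have residuals at most $6\theta$, and suppose $P(0),Q(0)\ge a$. Then $\mathrm{TV}(K_p,K_q)\le CL^{-1/14}$.*

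*Proof.* Scaling $p$ and $q$ down preserves the kernels and the residual bounds, so assume $P(0)=Q(0)=a$. Since $pQ-qP=(q+Q)e_p-(p+P)e_q$,
$$\int_{-L}^L|pQ-qP|\le12\theta.\tag{2}$$
Put $m=p+q$, $f=p/m$ and $W(x,x')=\varphi_h(x-x')m(x)m(x')$. Define
$$D(u)=\iint W(x,x')\,(u(x)-u(x'))^2\,dx\,dx'.$$

**Step 1 (energy inequality).** Direct expansion gives
$$(pQ-qP)(x)=\int W(x,x')(f(x)-f(x'))\,dx'.$$
Let $\chi$ be Lipschitz, with values in $[0,1]$ and support in $[-L,L]$. With primes denoting evaluation at $x'$,
$$(f-f')(\chi^2f-\chi'^2f')=(\chi f-\chi'f')^2-ff'(\chi-\chi')^2.$$
Integrate against $W$. By symmetry, the left side gives $2\int\chi^2f\,(pQ-qP)$. Using (2) and $0\le f\le1$,
$$D(\chi f)\le24\theta+D(\chi).\tag{3}$$

**Step 2 (choice of cutoff).** Let $b=m*\varphi_{2h}$, so that $\int b\le2$. For $x<z<x'$,
$$(x'-x)\varphi_h(x'-x)\le e^{-(x'-x)^2/4h}\le4\pi h\,\varphi_{2h}(x-z)\,\varphi_{2h}(x'-z).$$
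Combining this with $(\chi(x')-\chi(x))^2\le(x'-x)\int_x^{x'}\dot\chi^2$ gives
$$D(\chi)\le8\pi h\int\dot\chi(z)^2b(z)^2\,dz.$$

The set $\{b>8/L\}$ has measure at most $L/4$. Hence each of $[-L,-L/2]$ and $[L/2,L]$ contains a set of measure $L/4$ on which $b\le8/L$. Let $\dot\chi$ equal $4/L$ on the first set, $-4/L$ on the second, and zero elsewhere. Then $\chi=1$ on $[-L/2,L/2]$, and (3) yields
$$D(\chi f)\le ChL^{-3}.\tag{4}$$

**Step 3 (from energy to kernels).** Let $\pi=\varphi_hm/(2a)$, a probability density. Then $K_p=2f\pi$, $K_q=2(1-f)\pi$ and $\mathbb E_\pi f=1/2$. Therefore
$$\mathrm{TV}(K_p,K_q)=2\,\mathbb E_\pi|f-\tfrac12|\le2\sqrt{\mathrm{Var}_\pi f}.$$

Put $g(x)=e^{-x^2/2h}$, and note that $(gg')^2\le e^{-(x-x')^2/2h}$. Write $gg'=((gg')^2)^{1/3}((gg')^{1/2})^{2/3}$. Hölder's inequality and $|\chi f-\chi'f'|\le1$ give
$$\begin{aligned}\mathrm{Var}_\pi(\chi f)&\le\frac{C}{ha^2}\iint gg'\,mm'\,(\chi f-\chi'f')^2\\&\le\frac C{ha^2}\big(\sqrt h\,D(\chi f)\big)^{1/3}\big(\sqrt h\,b(0)\big)^{4/3}.\end{aligned}$$

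Since $(1+h)/(1+2h)\ge9/10$, we have $\varphi_{1+2h}\le C\varphi_{1+h}^{9/10}$. The mixing measure of $m$ has mass at most two, so Hölder's inequality gives $b(0)\le Ca^{9/10}$. With (4),
$$\mathrm{Var}_\pi(\chi f)\le Ch^{1/6}L^{-1}a^{-4/5}\le CL^{-1/7}.$$
Finally, $f=\chi f$ on $[-L/2,L/2]$, and $\pi(|x|>L/2)\le e^{-L^2}/a$. Thus $\mathrm{Var}_\pi f\le CL^{-1/7}$. ∎

**Lemma A.2 (One reverse step).** *Let $p=\nu*\varphi_1$ for a probability measure $\nu$, and let $K(y,x)=\varphi_h(y-x)p(x)/P(y)$. Let $\hat K(y,\cdot)$ be the kernel produced by Algorithm 1 with origin $y$. Then*
$$\int P(y)\,\mathbb E\,\mathrm{TV}\big(K(y,\cdot),\hat K(y,\cdot)\big)\,dy\le CL^{-1/14}+\frac{2L}\theta\int_{\mathbb R}|e_p|,$$
*where the expectation is over the Monte Carlo points.*

*Proof.* **Step 1 (Monte Carlo error).** Fix $y$. The grid has at most $5L/\theta$ points. Both $\mathrm{res}$ and $\widehat{\rm res}$ are $L$-Lipschitz in the grid weights for the $\ell^1$ norm. The weight vectors of mass at most one admit a $\theta/(4L)$-net of size at most $(12L/\theta)^{5L/\theta}$.

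At each net point, $\widehat{\rm res}$ is an average of independent variables in $[0,L]$. By Hoeffding's inequality, it deviates from $\mathrm{res}$ by more than $\theta/2$ with probability at most $2e^{-(L/\theta)^2/2}$. A union bound shows that, with probability at least $1-1/L$,
$$|\widehat{\rm res}-\mathrm{res}|\le\theta\quad\text{for all weight vectors of mass at most one}.\tag{5}$$

**Step 2 (localization).** Let $\nu^y$ be the restriction of $\nu$ to $[y-2L,y+2L]$, and let $s(y)$ be its mass. Put $p^y=\nu^y*\varphi_1$ and $P^y=p^y*\varphi_h$. Then
$$\int s=4L,\qquad P^y(y)\le s(y),\qquad\int\big(P(y)-P^y(y)\big)\,dy\le2e^{-L^2}.$$
Let $K^y$ be the reverse kernel of $p^y$ at $y$. It is a mixture component of $K(y,\cdot)$, with weight $P^y(y)/P(y)$. Up to an error $2e^{-L^2}$, it thus suffices to bound
$$\int P^y(y)\,\mathbb E\,\mathrm{TV}(K^y,\hat K(y,\cdot))\,dy.$$

Set $E(y)=\int_{y-L}^{y+L}|e_{p^y}|$. Every center discarded from $\nu$ is at distance more than $L$ from this interval. Fubini's theorem therefore gives
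$$\int E(y)\,dy\le2L\int|e_p|+8Le^{-L^2/4}.$$
Call $y$ *good* if $s(y)>0$, $P^y(y)\ge2a\,s(y)$ and $E(y)\le\theta s(y)$. Then
$$\int_{\text{not good}}P^y(y)\,dy\le8La+\frac1\theta\int E\le CL^{-1/14}+\frac{2L}\theta\int|e_p|,$$
where we used $\theta\ge L^{-4}$.

**Step 3 (good points).** Let $y$ be good, translate it to the origin, and assume (5). The function $p^y/s(y)$ lies in $\mathcal M$ and has residual at most $\theta$. Its convolution with $\varphi_h$ is at least $2a$ at the origin.

Move each of its centers to a grid point within distance $\theta$. This changes the residual by at most $2\theta$, and the value at the origin by at most $\theta$. The rounded measure thus has $\widehat{\rm res}\le4\theta$ and $Q(0)\ge2a-\theta$, so the program is feasible.

By (5), any solution has residual at most $6\theta$. Lemma A.1, applied to that solution and $p^y/s(y)$, gives $\mathrm{TV}(K^y,\hat K(y,\cdot))\le CL^{-1/14}$. ∎

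### A.2 Proof of the theorem

**Step 1 (from risk to residuals).** Let $\eta_k=\hat p_{k-1}/(\hat p_{k-1}+\hat p_k)$ and
$$\delta_k=\int_{\mathbb R^d}|(1-\eta_k)p_{k-1}-\eta_kp_k|.$$
Fix levels $\ell_{1:N}$, with conditional excess risk $\varepsilon(\ell)$. Let $\hat c_j$ be the modeled class posteriors and $S=\sum_jp_{\ell_j}$. Pinsker's and Jensen's inequalities give
$$\sum_j\int|p_{\ell_j}-\hat c_jS|\le N\sqrt{2\varepsilon(\ell)}.$$
If $(\ell_1,\ell_2)=(k-1,k)$, then $(1-\eta_k)\hat c_1=\eta_k\hat c_2$, so $\delta_k\le N\sqrt{2\varepsilon(\ell)}$. This event has probability $(n+1)^{-2}$. Hence
$$\delta_k\le N(n+1)\sqrt{2\varepsilon}\le3n^2\sqrt\varepsilon.$$

**Step 2 (one step in $\mathbb R^d$).** Couple $Y_0,\dots,Y_n$ as a Markov chain that adds independent Gaussian noise to coordinate $i(k)$ at step $k$. The other coordinates are unchanged at that step. Conditionally on them, and in the units of Algorithm 1, the active coordinate has densities $\nu*\varphi_1$ before the step and $\nu*\varphi_{1+h}$ after it. Here $\nu$ is the conditional law of the rescaled $X_{i(k)}$.

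The average of $\int|e_p|$ over the other coordinates is $\delta_k$. Put $\Lambda=C_0n/\zeta$, so that $L=\Lambda^{14}$ and $1/h\le n\le\Lambda$. By Lemma A.2, the true and computed reverse kernels satisfy
$$\begin{aligned}\mathbb E\,\mathrm{TV}\big(K_k(Y_k,\cdot),\hat K_k(Y_k,\cdot)\big)&\le\frac C\Lambda+\frac{2L^4\delta_k}h\\&\le\frac C\Lambda+6n^3\Lambda^{56-60}\le\frac{C+6}\Lambda.\end{aligned}$$
This is at most $\zeta/n$ once $C_0$ is large enough.

**Step 3 (sampling).** Let $\omega$ collect all the Monte Carlo offsets, drawn in advance. Let $\mathbb P$ be the true path law, and $\hat{\mathbb P}_\omega$ the sampler's path law given $\omega$. Couple the two backward chains maximally until they first differ. Then
$$\mathbb E_\omega\mathrm{TV}(\mathbb P,\hat{\mathbb P}_\omega)\le\beta+\zeta.\tag{6}$$
Taking the marginal at level zero proves part 1.

**Step 4 (density estimation).** Given $y_0=y$, simulate the forward chain $y_1,\dots,y_n$. Let $F_k$ be the one-dimensional Gaussian density of its $k$th increment. Output
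$$\hat\pi(y)=\varphi_{\sigma_{\max}^2}(y_n)\prod_{k=1}^n\frac{\hat K_k(y_k,y_{k-1})}{F_k(y_k-y_{k-1})},$$
with numerator and denominator both taken as densities on the active line, in the original units.

A path can be parameterized by its $n$ scalar increments together with either $y_0$ or $y_n$. The change of variables between the two has Jacobian one. Consequently,
$$\frac{\hat\pi(y_0)}{p_0(y_0)}=\frac{d\hat{\mathbb P}_\omega}{d\mathbb P}.$$
The error bound in part 2 is now (6). Integrating out the increments and $\omega$ shows that $\mathbb E\hat\pi$ is the sampler's density. Each algorithm solves $n$ linear programs of size $\mathrm{poly}(L)$. ∎

## B Proof of Theorem 3.2

We construct a heat flow $\rho_t$ and many scale-invariant functions $g$ such that $g\rho_t$ is almost a heat flow too.

**Parameters.** Set $\delta=10^{-3}$. Fix a universal $T\ge2$ such that
$$\mathbb P(\chi^2_m>\delta^2Tm/1.01)\le e^{-5m}\quad\text{for all }m\ge1.$$
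Next fix a sufficiently small universal $\kappa_0>0$, and then take $B$ sufficiently large. Put
$$b=\lfloor\sqrt{B/5}\rfloor,\qquad R=b^{3/4},\qquad m=\lfloor\kappa_0^2R^2\rfloor,\qquad\kappa=\sqrt m/R.$$
Then $m\asymp B^{3/4}$, and every factor polynomial in $b$ is $e^{o(m)}$.

We work on pairs $(M,u)$, where $M$ is a $2b\times2b$ Hermitian matrix and $u\in\mathbb R^m$. Matrices carry the inner product $\mathrm{tr}(MM')$. This space has dimension $4b^2+m\le B$, and we identify it with part of the block. All remaining data coordinates are zero.

Let $\Pi$ be a uniformly random orthogonal projector of rank $b$. Let $H_t$ and $u_t$ be standard Brownian motions in the two factors, independent of each other and of $\Pi$. Let $\rho_t$ be the density of $(M_t,u_t)$, where $M_t=R\Pi+H_t$.

For $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_{2b}$, define
$$w(M)=-b^{-1/2}\sum_{j>b}\lambda_j.$$
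This function is 1-Lipschitz and positively homogeneous of degree one. Where $\lambda_b>\lambda_{b+1}$ it is smooth, and $-\sqrt b\,\nabla w$ is the projector onto the lower $b$ eigenvectors. There, second-order eigenvalue perturbation gives
$$|\nabla w|=1,\qquad\tfrac12\Delta w=b^{-1/2}\sum_{i\le b<j}\frac1{\lambda_i-\lambda_j}.\tag{7}$$
Let $\Omega_s$ be the set of matrices whose upper $b$ eigenvalues are within $s$ of $R$ and whose lower $b$ eigenvalues are within $s$ of $0$.

### B.1 Lemmata

**Lemma B.1.** *There is $c_1>0$, depending only on $\delta$ and $T$, such that the following hold for $t\in[1,T]$.*

1. *The event $\mathcal G_t=\{M_t\in\Omega_{\delta R},\ |w(M_t)-Rt|\le4\delta Rt\}$ has probability at least $1-e^{-c_1R^2}$.*
2. *On $\Omega_{R/4}$,*
$$\big|\tfrac12\Delta w+\nabla\log\rho_t\cdot\nabla w+w/t\big|\le e^{-c_1R^2}.$$

*Proof.* (1) The standard Gaussian matrix bound $\mathbb P(\|H_T\|_{\rm op}>C\sqrt{Tb}+s)\le2e^{-s^2/2T}$ and Lévy's maximal inequality show that $\sup_{t\le T}\|H_t\|_{\rm op}<\delta R$, except with probability $e^{-\Omega(R^2)}$.

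Stop the process when this norm reaches $\delta R$. Until then $M_t\in\Omega_{\delta R}$, by Weyl's inequality. Apply Itô's formula, using (7), $w(M_0)=0$ and $b^{3/2}=R^2$. Before stopping, the drift of $w(M_t)$ lies between $R/(1+2\delta)$ and $R/(1-2\delta)$. The martingale part has quadratic variation at most $t$, so its modulus exceeds $\delta Rt$ with probability at most $2e^{-\delta^2R^2/2}$.

(2) As a function of $M$, the density $\rho_t$ is proportional to $e^{-|M|^2/2t}\mathcal Z(x)$, where $x=R\lambda/t$ and $\mathcal Z(x)=\mathbb E\exp(\sum_ix_i\Pi_{ii})$. The Harish-Chandra–Itzykson–Zuber formula, specialized to a projector, states that for distinct $x_i$,
$$\mathcal Z=C_b\sum_{S\subset\{1,\dots,2b\},\,|S|=b}\mathcal Z_S,\qquad\mathcal Z_S(x)=\frac{e^{\sum_{i\in S}x_i}}{\prod_{i\in S,\,j\notin S}(x_i-x_j)},$$
where $C_b$ depends only on $b$. Put $S_0=\{1,\dots,b\}$. The function $F=\mathcal Z/(C_b\mathcal Z_{S_0})$ is entire. We claim that
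$$|F(x')-1|\le e^{-R^2/4T}\quad\text{for all complex }x'\text{ with }\|x'-x\|_\infty\le1.\tag{8}$$

There are fewer than $2b^2$ numbers $|x'_i-x'_j|/|i-j|$ with $i<j$. Choose $r\in[1/2,1]$ at distance at least $1/(16b^2)$ from all of them. For complex $z$ with $|z|=r$, put $x''_j=x'_j+zj$. All differences $x''_i-x''_j$ with $i\ne j$ have modulus between $1/(16b^2)$ and $16b^2$. For $i\le b<j$, their real parts are at least $R^2/3T$.

Suppose $S$ is obtained from $S_0$ by $k$ exchanges. At most $4kb$ pairs are separated by exactly one of $S$ and $S_0$. Hence
$$|\mathcal Z_S(x'')/\mathcal Z_{S_0}(x'')|\le e^{-kR^2/3T}(16b^2)^{4kb}.$$
There are at most $b^{2k}$ such sets, and $b\log b=o(R^2)$. Summing over $k\ge1$ and applying the maximum principle in $z$ proves (8).

Moving $M$ by $s\nabla w$ shifts each lower eigenvalue by $-s/\sqrt b$ and fixes the others. At $s=0$, the logarithmic derivative of the Gaussian factor is $-w/t$. That of $\mathcal Z_{S_0}$ is $-\frac12\Delta w$, by (7). That of $F$ has modulus at most $2Re^{-R^2/4T}$, by (8) and Cauchy's estimate. ∎

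We now define the multipliers. For $w>0$ and a unit vector $e\in\mathbb R^m$, put
$$z=\frac u{\kappa w},\qquad r=|z-e|.$$
Let $\vartheta$ be the angle between $(w,u)$ and $(1,\kappa e)$ in $\mathbb R^{1+m}$, and set
$$v_e=\frac{\Phi(\cot\vartheta)}{\Phi(1/\kappa)},\qquad\Phi(x)=\int_0^x(1+s^2)^{(m-3)/2}\,ds.$$
We have $\frac d{d\vartheta}\Phi(\cot\vartheta)=-\sin^{1-m}\vartheta$. So $v_e$ is homogeneous of degree zero and harmonic in $(w,u)$ wherever $z\ne e$. It equals one at $z=0$ and is positive for $|z|\le4$.

Fix a smooth cutoff $\psi$ with values in $[0,1]$, equal to one on $[1/8,2]$ and supported in $[1/16,3]$. Set $g_e=v_e\psi(r)$ for $w>0$, and $g_e=0$ otherwise. We also view $g_e$ as a function of $(M,u)$. Put $t_0=1.1$ and $t_1=t_0+1/16$.

**Lemma B.2.** *We have $0\le g_e\le17^m$. There is a smooth function $G_e$ with $0\le G_e\le g_e$, supported in the ball of radius $B^{5/8}$, such that*
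$$\big\|(G_e\rho_{t_0})*\varphi_{t-t_0}-g_e\rho_t\big\|_1\le e^{-cm}\qquad(t_0\le t\le T).\tag{9}$$
*Moreover, $\int_{\{r\ge1/2\}}g_e\rho_t\le e^{-cm}$ for $t_0\le t\le t_1$.*

*Proof.* **Step 1 (pointwise bounds).** For $|z|\le4$,
$$\sin^2\vartheta\ge\frac{\kappa^2r^2}{(1+\kappa^2)(1+\kappa^2|z|^2)},\qquad\Phi(\cot\vartheta)\le\sin^{2-m}\vartheta,\qquad\Phi(1/\kappa)\ge\frac{\kappa^{2-m}}m.$$
Combine these with the derivative formula above and the harmonicity of $v_e$. For $w\ge1$ we obtain
$$g_e+|\nabla_{w,u}g_e|+|\Delta_{w,u}g_e|\le e^{9\kappa^2m+o(m)}\,r^{-m}\,\mathbf 1\{1/16\le r\le3\}.\tag{10}$$
For small $\kappa_0$, homogeneity gives $g_e\le17^m$ everywhere.

Let $\xi(M)\in[0,1]$ be a smooth cutoff equal to one near $\Omega_{\delta R}\cap\{w\ge2\}$ and supported within distance one of that set. Mollifying an indicator gives such a $\xi$ with first and second derivatives polynomial in $b$. Put $G_e=\xi g_e$.

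On the support of $G_e$ we have $w\ge1$ and $M\in\Omega_{R/4}$. Hence $G_e$ is smooth, and $|\nabla G_e|+|\Delta G_e|\le17^m$. On the same set, $|M|\le1.1R\sqrt b$ and $|u|\le4\kappa|M|$, which proves the support bound.

**Step 2 (a Gaussian estimate).** Let $z\sim\mathcal N(0,\tau I/m)$. We claim that
$$\mathbb E\big[r^{-m};\ 1/16\le r\le3,\ |r^2+\tau-1|\ge1/20\big]\le Cm\,e^{-m/2000}.\tag{11}$$
Cover the admissible values of $r^2$ by $O(m)$ intervals of length $1/m$, and choose an admissible value $s$ in each. On that interval,
$$r^{-m}\le Cs^{-m/2}\exp\Big(\frac m2-\frac{mr^2}{2s}\Big).$$
The expectation of the right side is
$$C\exp\Big(-\frac m2\Big[\log(s+\tau)+\frac1{s+\tau}-1\Big]\Big).$$
The bracket exceeds $10^{-3}$ when $|s+\tau-1|\ge1/20$. This proves (11).

Conditionally on $M_t$, on the event $\mathcal G_t$, the variable $z$ has this law with $\tau=R^2t/w^2\in[0.99/t,1.01/t]$. So (11) covers $r\in[1/16,1/8]\cup[2,3]$ for $t\in[t_0,T]$. It also covers $r\in[1/2,3]$ for $t\in[t_0,t_1]$.

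Choose $\kappa_0$ so small that $9\kappa_0^2\le10^{-4}$ and $c_1R^2\ge10m$. Then (10), (11) and $\mathbb P(\mathcal G_t^c)\le e^{-10m}$ prove the last assertion of the lemma.

**Step 3 (heat equation).** With $\mathcal A_t=\frac12\Delta+\nabla\log\rho_t\cdot\nabla$,
$$(\partial_t-\tfrac12\Delta)(G_e\rho_t)=-\rho_t\,\mathcal A_tG_e.$$
On $\mathcal G_t$ we have $\xi=1$ locally. Use $|\nabla w|=1$, $\nabla_u\log\rho_t=-u/t$, and Euler's identity $w\,\partial_wg_e+u\cdot\nabla_ug_e=0$. They give
$$\mathcal A_tG_e=\tfrac12\Delta_{w,u}g_e+\partial_wg_e\,\big(\tfrac12\Delta w+\nabla\log\rho_t\cdot\nabla w+w/t\big).$$
The first term vanishes for $r\in(1/8,2)$, so (10) and (11) bound its expected modulus on $\mathcal G_t$ by $e^{-cm}$. The second term has modulus at most $17^me^{-10m}$, by Lemma B.1.

On $\mathcal G_t^c$, use $|\mathcal A_tG_e|\le17^m(1+|\nabla\log\rho_t|)$, the Fisher information bound $\mathbb E|\nabla\log\rho_t|^2\le B/t$, and Cauchy–Schwarz. Altogether, $\int\rho_t|\mathcal A_tG_e|\le e^{-cm}$.

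Duhamel's formula and $\|(G_e-g_e)\rho_t\|_1\le17^me^{-10m}$ now give (9). ∎

**Lemma B.3.** *Let $J=\lceil e^{m/100}\rceil$. There are unit vectors $(e_{jl})_{j,l\le J}$, at pairwise distances at least one, such that the averages $g_j=J^{-1}\sum_lg_{e_{jl}}$ satisfy*
$$\int|g_j-1|\,\rho_t\le e^{-cm}\qquad\text{for all }j\text{ and all }t\ge T.$$
*The same bound holds with $\rho_t$ replaced by the standard Gaussian density.*

*Proof.* Draw the vectors independently and uniformly. A given pair has inner product above $1/2$ with probability at most $e^{-m/8}$. Since $J^4e^{-m/8}\to0$, the separation holds with probability tending to one.

The mean of $v_e$ over $e$ is harmonic on the spherical cap $\{|z|<1\}$ and depends only on $|z|$. By the maximum principle it is constant, hence equal to one. On $\{|z|\le\delta\}$, the bound (10) shows that $g_e=v_e\le e^{m/500}$ and that $g_e$ is $e^m$-Lipschitz in $z$.

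At a fixed such $z$, Hoeffding's inequality gives
$$\mathbb P\big(|g_j-1|>e^{-m/500}\big)\le2\exp(-2e^{m/500}).$$
Take a union bound over $j$ and over an $e^{-2m}$-net, which has size $e^{O(m^2)}$. We obtain separated vectors for which $|g_j-1|\le2e^{-m/500}$ throughout the cone $\mathcal C=\{w>0,\ |z|\le\delta\}$.

By the choice of $T$ and Lemma B.1, $\rho_T(\mathcal C^c)\le e^{-4m}$. The pair $(M_t,u_t)/\sqrt t$ has the law of $(H_1+R\Pi/\sqrt t,\,u_1)$. Adding a positive semidefinite matrix cannot increase $w$, so $\rho_t(\mathcal C)$ is nondecreasing in $t$. The same comparison applies to the standard Gaussian pair $(H_1,u_1)$. Since $g_j\le17^m\le e^{3m}$, the lemma follows. ∎

### B.2 Proof of the theorem

**Step 1 (the distributions).** Let $\bar\mu$ have density $\rho_{t_0}$, and put $G_j=J^{-1}\sum_lG_{e_{jl}}$. By (9) and Lemma B.3 at $t=T$, the measure $G_j\rho_{t_0}$ has mass $1\pm e^{-cm}$. Let $\mu_j$ be its normalization. Then $\mu_j\le e^{3m}\bar\mu$, and
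$$\|\mu_j*\varphi_{t-t_0}-g_j\rho_t\|_1\le\varepsilon_0:=e^{-cm}\qquad\text{for all }t\ge t_0.\tag{12}$$
For $t\le T$ this follows from (9). For $t\ge T$, both terms are close to $\rho_t$: the first because convolution contracts $L^1$, and the second by Lemma B.3.

**Step 2 (separation).** The cones
$$A_j=\{w>0,\ |z-e_{jl}|<1/2\text{ for some }l\}$$
are disjoint. By (12) and the last assertion of Lemma B.2, $\mu_j*\varphi_{\sigma^2}$ gives $A_j$ mass at least $1-e^{-cm}$ for all $0\le\sigma\le1/4$.

**Step 3 (excess risk).** Let $\mu$ be a mixture of the $\mu_j$, and let $g$ be the same mixture of the $g_j$. Consider a level with coefficients $(\alpha,\sigma)$ on the block. Since $g$ is invariant under positive scalings, (12) with $t=t_0+\sigma^2/\alpha^2$ gives
$$\|p_\ell-g\,\bar p_\ell\|_1\le\varepsilon_0.\tag{13}$$
For $\alpha=0$, use the Gaussian case of Lemma B.3. The unused coordinates contribute the same independent factor to both terms, so they do not affect (13).

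Fix levels $\ell_{1:N}$. Let $\mathbb P$ and $\bar{\mathbb P}$ be the joint laws of the class and the observation $Y$, under $\mu$ and $\bar\mu$ respectively. Put $s=d\mathbb P/d\bar{\mathbb P}\le e^{3m}$ and $\bar s=\bar{\mathbb E}[s\mid Y]$. The excess risk of $\bar p$ equals $\bar{\mathbb E}[s\log(s/\bar s)]$.

Let $v=g(Y)+\varepsilon_0$. Since $\bar s\log(\bar s/v)-\bar s+v\ge0$,
$$\bar{\mathbb E}\Big[s\log\frac s{\bar s}\Big]\le\bar{\mathbb E}\Big[s\log\frac sv-s+v\Big].$$
The integrand on the right is at most $|s-v|\max\{1,\log(s/v)\}$. By (13), $\bar{\mathbb E}|s-v|\le2\varepsilon_0$. The excess risk is therefore at most
$$2\varepsilon_0\big(3m+\log(1/\varepsilon_0)\big)\le e^{-cm},$$
uniformly in $N$, the levels and the mixture weights.

Finally, dilate all the data laws by a factor of four. Separation then holds for $\sigma\le1$, the support radius becomes $4B^{5/8}$, and Step 3 is unaffected because $\alpha$ was arbitrary. Since $m\asymp B^{3/4}$, the theorem follows. ∎
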